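# Non-monotone pattern search in a generic narrow valley: acceleration by a reference value above the maximum

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The non-monotone strategy of Amini, Kimiaei and Khotanlou [*A non-monotone pattern search approach for systems of nonlinear equations*, Int. J. Comput. Math. 96 (2019), pp. 33–50] can accept a point that is worse than every point in its memory. We show that this feature changes the order of the iteration count. We study systems in which one equation is scaled by $1/\kappa$, near a regular zero with a generic Jacobian. The search starts in a fixed cone around the valley floor, outside a core of relative width $1/\kappa$, with a suitable initial step. First, for a suitable finite pattern and memory, both independent of $\kappa$, the strategy with weight $\eta=1$ and complete polling reduces the error by a factor $\epsilon$ in $O(\kappa\log(1/\epsilon))$ evaluations. Second, if the reference value never exceeds the largest of boundedly many recent accepted values, then every run needs $\Omega(\kappa^2)$ iterations to halve the error. This holds for every finite integer pattern, all rational step factors and every polling rule. Third, the strategy with weight $\eta$ and switching parameter $\beta$ admits runs that beat this barrier exactly when $\eta\beta>1$.

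**KEYWORDS** Nonlinear equation; pattern search; non-monotone technique; condition number; lower bound

**AMS SUBJECT CLASSIFICATIONS** 90C56; 65H10; 90C60

## 1. Introduction

We are concerned with the badly scaled system

$$F(x):=\begin{pmatrix}G(x)\\ h(x)/\kappa\end{pmatrix}=0,\quad x\in\mathbb R^n, \tag{1}$$

in which $n\ge2$, the maps $G:\mathbb R^n\to\mathbb R^{n-1}$ and $h:\mathbb R^n\to\mathbb R$ are fixed, and $\kappa$ is large. At a regular zero, the Jacobian has condition number of order $\kappa$. The merit function

$$f(x):=\|F(x)\|^2=\|G(x)\|^2+h(x)^2/\kappa^2 \tag{2}$$

has a narrow valley, in general curved, whose floor is $\{G=0\}$.

Such valleys are the usual reason for giving up monotonicity. Grippo *et al.* [8] compare a trial value with the largest of several recent values, and Gasparo *et al.* [7] carried this rule over to the pattern search methods of Torczon [16]. Ahookhosh and Amini [1] use a convex combination of that maximum and the current value. Amini *et al.* [2] let the weight depend on the ratio of the two values. Their weight can exceed one, so their reference value can lie above the maximum. They support this choice by experiments. We ask whether it makes possible a speed that no reference value at or below the maximum can give.

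Existing bounds do not decide this. For monotone direct search with sufficient decrease on strongly convex functions, linear rates were proved by Dodangeh and Vicente [6] and by Konečný and Richtárik [13]. For linear $G$ and $h$, the bound in [13] is of order $\kappa^2$ times a logarithm. Ding *et al.* [5] recently analysed the maximum rule with sufficient decrease on smooth non-convex functions and obtained the same order of complexity as for the monotone method. Nesterov and Spokoiny [14] obtain accelerated derivative-free rates, but through gradient estimates and momentum steps, which do not belong to a finite pattern. On the negative side, Jarre [11] proved a lower bound for all piecewise linear descent paths in a particular valley. That bound concerns growth with the dimension. In fixed dimension, descent alone need not cost $\kappa^2$: on a linear system in two variables, optimal over-relaxation [17] of the normal equations is a monotone coordinate method with rate $1-\Omega(1/\kappa)$.

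We answer the question affirmatively, under the genericity assumptions (H1)–(H3) and for the local starts of Definition 3.1.

- An instance of the algorithm of [2], which simply tries the best point of a fixed one-sided pattern, needs $O(\kappa\log(1/\epsilon))$ evaluations (Theorem 4.4).
- With a reference value at or below the maximum, bounded memory, a finite integer pattern and rational step factors, even the best run needs $\Omega(\kappa^2)$ iterations to halve the error (Theorem 5.3).
- For the strategy of [2], this barrier can be broken by some run exactly when $\eta\beta>1$ (Theorem 5.4).

The constants, and the pattern and memory in the first result, depend on $G$ and $h$ but not on $\kappa$. We know of no earlier separation of this kind between acceptance rules. The comparison is within pattern search; Newton-type methods, which use the whole vector $F$, are insensitive to the scaling in (1).

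*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, $x^{(1)}$ for the first entry of $x$, and $f_k:=f(x_k)$. The customary factor $1/2$ in (2) affects no acceptance test and is omitted.

*Organization.* Section 2 recalls the method and its reference values. Section 3 gives the assumptions and the one-sided pattern, whose rate is proved in Section 4. Section 5 contains the lower bound and the threshold, and Section 6 concludes.

## 2. The non-monotone pattern search method

Two definitions fix the class of methods under study.

**Definition 2.1:** A *pattern* is a finite set $D\subset\mathbb Z^n\setminus\{0\}$ together with a subset $\Gamma$, its *core*, that positively spans $\mathbb R^n$.

**Definition 2.2:** The *accepted points* are $x_0$ and the points produced by successful iterations. Given a memory $N\ge0$, the *window* at iteration $k$ consists of $x_k$ and the $N$ preceding accepted points, or all of them if there are fewer. The largest value of $f$ on the window is $f_{l(k)}$. Reference values $\Lambda_k$ are *capped* if $f_k\le\Lambda_k\le f_{l(k)}$ for all $k$.

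> **Algorithm 1: NMPS (Non-monotone Pattern Search)**
>
> **Input:** $x_0$, $\Delta_0>0$, a pattern, a memory $N$, a rational $\theta\in(0,1)$ and a finite set of rational expanding factors, each at least $1$.
>
> For $k=0,1,2,\dots$:
>
> (S.1) Compute a reference value $\Lambda_k\ge f_k$.
>
> (S.2) Choose $d_k\in D$ and set $y_k:=x_k+\Delta_kd_k$. The only requirement is that $f(y_k)<\Lambda_k$ if $f(x_k+\Delta_kd)<\Lambda_k$ for some $d\in\Gamma$.
>
> (S.3) If $f(y_k)<\Lambda_k$, the iteration is *successful*: set $x_{k+1}:=y_k$ and $\Delta_{k+1}:=\lambda_k\Delta_k$, with $\lambda_k$ an expanding factor. Otherwise set $x_{k+1}:=x_k$ and $\Delta_{k+1}:=\theta\Delta_k$.

Step (S.2) is the weak hypothesis on exploratory moves of [2]. As in Procedure NM there, the memory changes only after a success. The monotone rule and the rules of [1,7,8] are capped. The strategy of [2], with a constant weight $\eta\in(0,1]$ and a parameter $\beta>1$, is

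$$\Lambda_k:=f_k+\hat\eta_k(f_{l(k)}-f_k),\qquad \hat\eta_k:=\begin{cases}\eta/\Theta_k&\text{if }\Theta_k\ge\beta,\\ \eta\,\Theta_k&\text{otherwise,}\end{cases}\qquad \Theta_k:=\frac{f_{l(k)}}{f_k}, \tag{3}$$

with $\Lambda_k:=0$ if $f_k=0$. It is capped when $\eta\beta\le1$. For $\eta=1$, it reads

$$\Lambda_k=\begin{cases}(2-1/\Theta_k)f_k&\text{if }\Theta_k\ge\beta,\\[2pt] f_{l(k)}+(f_{l(k)}-f_k)^2/f_k&\text{otherwise.}\end{cases} \tag{4}$$

**Remark 2.1:** Rule (4) need not converge with a symmetric pattern. Take $F(x)=x$ on $\mathbb R$, $D=\{\pm1\}$, $N=1$, $\beta=3$, $\lambda_k=1$, $x_0=3$ and $\Delta_0=5$. The iterates alternate between $3$ and $-2$ forever. Hence Theorem 4.11 of [2] needs a further restriction. We use no convergence result from that paper.

## 3. The one-sided pattern

Put $\Phi:=(G,h)$ and $J:=G'(0)=[\,w\ \ J_1\,]$, where $w$ is the first column. We assume the following.

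**(H1)** $\Phi$ is twice continuously differentiable, $\Phi(0)=0$, and $\Phi'(0)$ is non-singular.

**(H2)** The entries of a non-zero null vector of $J$ are linearly independent over $\mathbb Q$.

Then $J_1$ is non-singular, and $Jv\ne0$ for every non-zero $v\in\mathbb Q^n$. Define

$$L:=J_1\mathbb Z^{n-1},\qquad \psi(u):=\operatorname{dist}(u,L),\qquad \mu:=\max_u\psi(u),\qquad \nu:=\psi(w)>0 .$$

The function $\psi$ is even, subadditive, $1$-Lipschitz and $L$-periodic. Since $(1,-J_1^{-1}w)$ is a null vector of $J$, Kronecker's theorem [9, Chapter XXIII] shows that the positive multiples of $w$ are dense modulo $L$. Thus for each $\delta>0$ there is an integer $m(\delta)$ such that, for every $u$,

$$\min_{1\le j\le m(\delta)}\psi(u+jw)\le\delta,\qquad \max_{1\le j\le m(\delta)}\psi(u+jw)\ge\mu-\delta. \tag{5}$$

Section 4 needs one more assumption.

**(H3)** There is no $u$ with $\psi(u)=\psi(u+w)=\mu$.

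**Remark 3.1:** The maximizers of $\psi$ are vertices of Voronoi cells, so there are finitely many modulo $L$. For fixed $J_1$, (H3) therefore excludes countably many $w$, and (H2) and (H3) hold for almost every $J$. For $n=2$, (H3) follows from (H2). An example is Rosenbrock's system $x^{(2)}-(x^{(1)})^2=0$, $(x^{(1)}-a)/\kappa=0$, with $a$ irrational and the zero translated to the origin.

**Definition 3.1:** The pair $(x_0,\Delta_0)$ is an *$r$-start* if

$$0<\|x_0\|\le r\qquad\text{and}\qquad \|x_0\|/\kappa\le\|G(x_0)\|\le\Delta_0\le r\|x_0\|.$$

In particular, $\kappa\ge1/r$. As $\kappa$ grows, the admissible points $x_0$ fill out a fixed conical neighbourhood of the floor, except for the floor itself.

Let $U:=\max\{1,4\mu\}$, and fix integers $R$ and $K$ with

$$R\ge\|J_1^{-1}\|(U+\|w\|+\mu),\qquad K\min_i\|Je_i\|\ge U+2\mu. \tag{6}$$

For $\sigma=\pm1$, the *one-sided pattern* $D_\sigma$ consists of the core $\{\pm Ke_1,\dots,\pm Ke_n\}$ and the *forward vectors* $(\sigma,z)$, where $z\in\mathbb Z^{n-1}$ and $\|z\|\le R$.

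> **Algorithm 2: OSPS (One-Sided Pattern Search)**
>
> **Input:** $x_0$, $\Delta_0>0$, $\sigma=\pm1$, $\beta>1$ and $N\ge1$.
>
> For $k=0,1,2,\dots$:
>
> (S.1) Compute $\Lambda_k$ by (4).
>
> (S.2) Let $y_k$ minimize $f$ on $x_k+\Delta_kD_\sigma$.
>
> (S.3) If $f(y_k)<\Lambda_k$, move to $y_k$ and keep the step size. Otherwise stay at $x_k$ and halve the step size.

This is the strong method NMSPS-N of [2] for a particular generating matrix. It does not use $\kappa$. Its iterates follow the mesh points nearest to the floor, as in the drawing of a digital line [4]. Their values fluctuate and sometimes set a small new record for the window. The second line of (4) lets these records pass, while the first line forces a refinement when the mesh becomes too coarse.

## 4. Convergence analysis

In this section (H1)–(H3) hold, and Algorithm 2 is run from an $r$-start with $\sigma x_0^{(1)}<0$. Reflecting the first coordinate preserves the assumptions, so we take $\sigma=1$.

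Apply the inverse function theorem to $\Phi$ and to $x\mapsto(G(x),x^{(1)})$. It gives a ball $\mathcal B$ about $0$ and a constant $C_0\ge1$ such that, on $\mathcal B$,

$$|h(x)|\le C_0\|x\|,\qquad \|x\|\le C_0\big(\|G(x)\|+\min\{|h(x)|,|x^{(1)}|\}\big). \tag{7}$$

We fix the following constants, which depend only on $\Phi$ and $\beta$:

$$C_1:=2C_0^2,\qquad \delta_1:=\frac{\nu}{4\sqrt{\beta+1}},\qquad c_0:=\frac{\min\{1,\delta_1\}}{2C_1},\qquad S:=1+2\mu C_1\sqrt{\frac{\beta}{\beta-1}},$$

$$V:=U^2+4C_1^2S^2,\qquad 3\gamma:=\mu^2-\max_u\min\{\psi(u)^2,\psi(u+w)^2\},\qquad \zeta:=\frac{\gamma^2}{2V}.$$

By (H3) and compactness, $\gamma>0$. Also $\zeta\le\gamma/2\le\mu^2/6$. Choose an integer $q$ with $2^q\ge4\sqrt{\beta V}/\nu$, and fix a memory

$$N\ge N_0:=(q+1)\,m\big(\zeta/(2\mu)\big).$$

Constants implied by $O(\cdot)$ may depend on $\Phi,\beta,N,R$ and $K$, but on nothing else. Throughout, $r$ is sufficiently small in terms of the same data.

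We describe iteration $k$ by

$$\chi_k:=-x_k^{(1)},\qquad u_k:=\frac{G(x_k)}{\Delta_k},\qquad a_k:=\frac{|h(x_k)|}{\kappa\Delta_k},\qquad s_k:=\frac{\chi_k}{\kappa\Delta_k},$$

so that $f_k=\Delta_k^2(\|u_k\|^2+a_k^2)$. A forward step lowers $\kappa s_k$ by one, and an unsuccessful iteration doubles $s_k$ and $u_k$. Call iteration $k$ *regular* if all earlier accepted steps were forward, $x_k\in\mathcal B$, and

$$\|u_k\|\le U,\qquad s_k\le2S,\qquad \kappa s_k\ge c_0/r. \tag{8}$$

The aim is to show that every iteration is regular.

**Lemma 4.1:** *A regular iteration $k$ has the following properties.*

(P1) *$\|x_k\|\le2C_0\chi_k$, $\ s_k/C_1\le a_k\le C_1s_k$ and $0<f_k\le V\Delta_k^2$.*

(P2) *If $x=x_k+\Delta_kp$ with $p=O(1)$, then*
$$G(x)=\Delta_k\big(u_k+Jp+O(r)\big),\qquad f(x)=\|G(x)\|^2+\Delta_k^2\big(a_k^2+O(r)\big).$$

(P3) *The trial step is forward, and $\|G(y_k)\|^2=\Delta_k^2\big(\psi(u_k+w)^2+O(r)\big)$.*

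(P4) *If iterations $k,\dots,k+j-1$ are regular and successful, where $1\le j=O(1)$, then $u_{k+j}$ is within $O(r)$ of $u_k+jw+L$, and $\|u_{k+j}\|^2=\psi(u_{k+j})^2+O(r)$.*

**Proof:** By (8), $\Delta_k\le r\chi_k/c_0$, so $\|G(x_k)\|\le\chi_k/(2C_0)$. Then (7) gives $\|x_k\|\le2C_0\chi_k$ and $\chi_k/(2C_0)\le|h(x_k)|\le2C_0^2\chi_k$. This proves (P1).

Since $\chi_k\le\chi_0\le r$, we have $G'=J+O(r)$ on the segment from $x_k$ to $x$. Moreover, $|h(x)|/(\kappa\Delta_k)=a_k+O(1/\kappa)$, with $1/\kappa\le r$ and $a_k=O(1)$. This proves (P2).

By (6), the minimum of $\|u_k+Jd\|$ over the forward vectors is $\psi(u_k+w)\le\mu$, whereas every core vector gives at least $2\mu$. So (P3) follows from (P2).

Finally, a successful regular iteration $i$ has $u_{i+1}=u_i+Jd_i+O(r)$ with $Jd_i\in w+L$. Summing gives the first claim of (P4). The second follows from (P3) at iteration $k+j-1$. ■

The next lemma shows that a coarse mesh is soon refined.

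**Lemma 4.2:** *If iterations $k,\dots,k+m(\delta_1)$ are regular and $s_k\le2c_0$, then one of them is unsuccessful.*

**Proof:** Suppose that all are successful. By (P1), $a_k\le\delta_1$. By (5), $\psi(u_k+jw)\le\delta_1$ for some $1\le j\le m(\delta_1)$. Then (P2) and (P4) give $f_{k+j}\le3\delta_1^2\Delta_k^2$. On the other hand, $\psi(u_k+(j\pm1)w)\ge\nu-\delta_1\ge3\nu/4$, so

$$f_{k+j\pm1}\ge\tfrac14\nu^2\Delta_k^2>(\beta+1)f_{k+j}.$$

The minus sign gives $\Theta_{k+j}\ge\beta$, and hence $\Lambda_{k+j}<2f_{k+j}$ by (4). The plus sign then contradicts the success of iteration $k+j$. ■

Conversely, a fine mesh is never refined. This is where the excess of $\Lambda_k$ over $f_{l(k)}$ is used.

**Lemma 4.3:** *Suppose that iterations $0,\dots,k$ are regular. If $\|u_k\|\ge2\mu$ or $s_k\ge S$, then iteration $k$ is successful.*

**Proof:** Call $t/\Delta_k^2-a_k^2$ the *height* of a number $t$. The height of $f_k$ is $\|u_k\|^2$. By (P2) and (P3), the height of $f(y_k)$ is

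$$\psi(u_k+w)^2+O(r)\le\mu^2+O(r). \tag{9}$$

If $\|u_k\|\ge2\mu$, then $f(y_k)<f_k\le\Lambda_k$. So assume that $s_k\ge S$. If $\Theta_k\ge\beta$, then (4) and (P1) give

$$\Lambda_k-f_k\ge(1-1/\beta)\,a_k^2\Delta_k^2\ge4\mu^2\Delta_k^2,$$

and the iteration succeeds by (9).

From now on let $\Theta_k<\beta$, so that $\Lambda_k\ge f_{l(k)}$. Every point $x$ of the window has $\|G(x)\|\le\sqrt{\beta V}\Delta_k$. By (P2), a forward step with step size $\Delta$ changes $G$ by at least $\nu\Delta/2$. Hence the steps joining consecutive points of the window have step sizes $2^i\Delta_k$ with $0\le i\le q$. In particular, (P2) applies to every point of the window.

If $x_0$ is in the window, then $\|G(x_0)\|\ge\|x_0\|/\kappa\ge s_k\Delta_k\ge2\mu\Delta_k$. So $f_{l(k)}$ has height at least $4\mu^2-O(r)$, and the iteration succeeds.

Otherwise the window contains $N\ge N_0$ steps. At least $m(\zeta/(2\mu))$ of them have the same step size $2^i\Delta_k$, and these were taken at consecutive iterations. Since $(\mu-\zeta/(2\mu))^2\ge\mu^2-\zeta$, it follows from (5), (P2) and (P4) that

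$$\text{the height of }f_{l(k)}\text{ is at least }4^i(\mu^2-\zeta)-O(r). \tag{10}$$

Three cases remain.

(a) Iteration $k-1$ was unsuccessful. Then $i\ge1$, so (9) and (10) give $f(y_k)<f_{l(k)}$.

(b) $\psi(u_k+w)^2\le\mu^2-3\gamma$. Again (9) and (10) give $f(y_k)<f_{l(k)}$.

(c) Neither (a) nor (b) holds. The definition of $\gamma$ gives $\psi(u_k)^2\le\mu^2-3\gamma$. By (P4) at iteration $k-1$, the height of $f_k$ is at most $\mu^2-3\gamma+O(r)$. Thus $f_{l(k)}-f_k\ge\gamma\Delta_k^2$, and (4) and (P1) yield

$$\Lambda_k-f_{l(k)}=\frac{(f_{l(k)}-f_k)^2}{f_k}\ge\frac{\gamma^2}{V}\Delta_k^2=2\zeta\Delta_k^2.$$

The height of $\Lambda_k$ is therefore at least $\mu^2+\zeta-O(r)$, which exceeds (9). ■

We can now prove the accelerated rate.

**Theorem 4.4:** *Suppose that* (H1)–(H3) *and* (6) *hold, $\beta>1$ and $N\ge N_0$. For all sufficiently small $r$, all $\kappa$ and every $r$-start, Algorithm 2 with $\sigma=-\operatorname{sign}x_0^{(1)}$ satisfies*

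$$\|x_k\|\le8C_0S\,\exp\Big(-\frac{k}{4S\kappa}\Big)\|x_0\|\qquad\text{for all }k\ge0.$$

*The constants $N_0,C_0,S$ and the bound on $r$ do not depend on $\kappa$.*

**Proof:** By (7), $\chi_0\ge\|x_0\|/(2C_0)$. Hence $\|u_0\|\le1$, $s_0\le1$ and $\kappa s_0\ge2c_0/r$, so iteration $0$ is regular.

Suppose that iterations $0,\dots,k$ are regular. By Lemma 4.1, the trial step is forward and $\|x_{k+1}\|=O(r)$, so $x_{k+1}\in\mathcal B$. After a success, $\|u_{k+1}\|\le2\mu$ by (P3), and $s_{k+1}<s_k$. After a failure, Lemma 4.3 gives $\|u_{k+1}\|<4\mu$ and $s_{k+1}<2S$.

It remains to exclude $\kappa s_{k+1}<c_0/r$. If this holds, let $j\le k$ be the last index with $\kappa s_j\ge2c_0/r$. A failure doubles $s_i$, so iterations $j,\dots,k$ are all successful, and there are more than $c_0/r$ of them. Also $s_{j+1}<2c_0/(r\kappa)\le2c_0$. For small $r$, this contradicts Lemma 4.2. Hence every iteration is regular.

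Each success multiplies $\chi_i$ by $1-1/(\kappa s_i)\le1-1/(2S\kappa)$. If at least half of the first $k$ iterations succeed, then $\chi_k\le\chi_0e^{-k/(4S\kappa)}$. Otherwise $\chi_k\le2S\kappa\Delta_k\le2S\kappa\,2^{-k/2}\chi_0$. Since $\chi_k\le\chi_0$, this gives

$$\frac{\chi_k}{\chi_0}\le\Big(\frac{\chi_k}{\chi_0}\Big)^{1/\kappa}\le4S\,2^{-k/(2\kappa)}\le4S\,e^{-k/(4S\kappa)}.$$

In both cases (P1) completes the proof. ■

Each iteration costs $|D_\sigma|$ evaluations. If the sign is unknown, the two runs can be made side by side. Thus $O(\kappa\log(1/\epsilon))$ evaluations produce a point with $\|x\|\le\epsilon\|x_0\|$, for any $\epsilon\le1/2$.

## 5. A lower bound for capped strategies

In this section only (H1) and (H2) are assumed. Fix the pattern, $N$, $\theta$ and the expanding factors of Algorithm 1, and let $\bar\lambda$ be the largest expanding factor.

An *itinerary* of length $m\le\infty$ is a sequence $(p_i,t_i)\in\mathbb R^n\times\mathbb R$ that starts at $(0,1)$ and undergoes $m$ operations. Each operation is either a *move* $(p,t)\mapsto(p+td,\lambda t)$, with $d\in D$ and $\lambda$ an expanding factor, or the contraction $(p,t)\mapsto(p,\theta t)$.

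A *marking* is a set $T$ of indices such that the points $p_i$, $i\in T$, are distinct, and $T$ meets $[i,i']$ whenever $N+1$ moves occur between $i$ and $i'$. A marked itinerary is *flat* if its marked points are all zeros of one function of the form

$$Q(p)=\|Jp\|^2+g^{\mathrm T}p+c,\qquad g\in\mathbb R^n,\ c\in\mathbb R. \tag{11}$$

The density argument in the next proof is adapted from work of Bell *et al.* [3] and Petsche [15] on orbits that meet a subvariety.

**Lemma 5.1:** *There is $m_*\ge1$ such that no marked itinerary of length $m_*$ with all $t_i\ge1/2$ is flat.*

**Proof:** Suppose the contrary. The properties in question survive truncation, and there are finitely many marked itineraries of each length. König's lemma gives an infinite one with all $t_i\ge1/2$ whose truncations are flat. The admissible pairs $(g,c)$ form a decreasing sequence of non-empty affine spaces, so a single $Q$ vanishes at all marked points.

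If $a$ of the first $i$ operations are moves, then $\bar\lambda^a\theta^{i-a}\ge1/2$. So the moves have positive lower density, and therefore so does $T$.

Let $E\subseteq\mathbb R^{n+1}$ be an affine subspace of least dimension for which $T_E:=\{i\in T:(p_i,t_i)\in E\}$ has positive upper density. The elements of $T_E$ followed by a gap longer than $j_0$ have upper density at most $1/j_0$. Hence, for some $j\ge1$, the indices $i\in T_E$ with $i+j\in T_E$ have positive upper density. On a subset $T'$ of these, still of positive upper density, the $j$ operations following $i$ are always the same.

Write their composition as $W(p,t)=(p+tv,\tau t)$, with $\tau>0$. The vector $v$ is rational, and it is non-zero because marked points are distinct. Thus $Jv\ne0$. For $i\in T'$,

$$0=Q(p_i+t_iv)-Q(p_i)=t_i\,\ell(p_i,t_i),\qquad \ell(p,t):=\nabla Q(p)^{\mathrm T}v+t\|Jv\|^2.$$

These states lie in the affine subspace $E\cap W^{-1}(E)\cap\{\ell=0\}$, which equals $E$ by minimality. So both $\ell$ and $\ell\circ W$ vanish on $E$. However,

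$$\ell(W(p,t))-\ell(p,t)=(1+\tau)\,t\,\|Jv\|^2,$$

and this is positive at every state of the itinerary. ■

Consequently, a capped strategy must pay for long steps by lowering $f_{l(k)}$.

**Lemma 5.2:** *There are $r_0,C>0$, independent of $\kappa$, with the following property. Suppose that $\kappa\ge1/r_0$, the reference values are capped, and $\|x_i\|\le r_0$ and $\Delta_i\le r_0$ for $k\le i\le k'$. Then*

$$\sum_{i=k}^{k'}\Delta_i^2\le C\,(f_k+\Delta_k^2).$$

**Proof:** Write $m:=m_*$. For each marked itinerary in Lemma 5.1, the vectors $(Q(p_j))_{j\in T}$, with $Q$ as in (11), form an affine space that misses $0$. There are finitely many such itineraries, and the constant term of $Q$ is free. Hence there is $\omega>0$ such that, for all of them and all $Q$,

$$\max_{j\in T}Q(p_j)-\min_{j\in T}Q(p_j)\ge2\omega. \tag{12}$$

The sequence $f_{l(i)}$ is non-increasing, because the reference values are capped. Let $k\le i\le k'$, and suppose that $\Delta_{i+j}\ge\Delta_i/2$ for $0\le j\le m$. Then $p_j:=(x_{i+j}-x_i)/\Delta_i$ and $t_j:=\Delta_{i+j}/\Delta_i$ form an itinerary with all $t_j\ge1/2$.

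Each accepted point other than the initial one has a *parent* with a strictly larger value among the $N+1$ preceding accepted points. Begin with a point of the window that attains $f_{l(i+m)}$, and follow parents for as long as they belong to the stretch $x_i,\dots,x_{i+m}$. For each point so obtained, mark the index at which it becomes current in this stretch. The marked values are distinct and lie in $[f_{l(i+m)},f_{l(i)}]$. Any $N+1$ consecutive accepted points of the stretch include a marked one, so this is a marking.

Now $\nabla^2f(x)\to2J^{\mathrm T}J$ as $x\to0$ and $\kappa\to\infty$. For small $r_0$, Taylor's formula therefore gives a $Q$ of the form (11) with $|f_{i+j}/\Delta_i^2-Q(p_j)|\le\omega/2$ for $0\le j\le m$. By (12),

$$f_{l(i)}-f_{l(i+m)}\ge\omega\Delta_i^2. \tag{13}$$

Put $\omega':=\omega\bar\lambda^{-2m}$ and $\Psi_i:=f_{l(i)}+\omega'\Delta_i^2$; related merit functions are used in [5]. For each $i\in[k,k']$, either the step size falls below $\Delta_i/2$ within $m$ iterations, or (13) holds. In both cases some $i'\in(i,i+m]$ satisfies

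$$\Psi_i-\Psi_{i'}\ge\tfrac34\omega'\Delta_i^2\ge\frac{3\omega'}{4m\bar\lambda^{2m}}\sum_{j=i}^{i'-1}\Delta_j^2.$$

Summing over consecutive blocks gives $\sum_{j=i}^{k'}\Delta_j^2=O(\Psi_i)$.

Finally, let $\bar k\ge k$ be the first index by which $N$ successes have occurred since $k$, with $\bar k=\infty$ if there is none. The indices before $\bar k$ contribute at most $(N+1)\bar\lambda^{2N}\Delta_k^2/(1-\theta^2)$ to the sum. If $\bar k\le k'$, the window at $\bar k$ lies within $O(\Delta_k)$ of $x_k$. Since $F$ is Lipschitz near $0$ uniformly in $\kappa$, we get $\Psi_{\bar k}=O(f_k+\Delta_k^2)$, as required. ■

**Theorem 5.3:** *Suppose that* (H1) *and* (H2) *hold, and fix the pattern, memory and step factors of Algorithm 1. There is $c>0$ such that, for all sufficiently small $r$ and all $\kappa$, every run with capped reference values from an $r$-start satisfies*

$$\|x_k-x_0\|\le\tfrac12\|x_0\|\qquad\text{for all }k<c\kappa^2.$$

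**Proof:** Write $X:=\|x_0\|$. The letter $C$ denotes constants independent of $r$, $\kappa$ and the run. Let $k'$ be the first index with $\|x_{k'+1}-x_0\|>X/2$ or $\Delta_{k'+1}>X$. If there is none, we are done.

For $r\le r_0/2$, Lemma 5.2 applies on $[0,k']$. Since $f_0\le C\Delta_0^2$, it gives $\Delta_{k'+1}\le C\Delta_0\le CrX$. For small $r$, it follows that $\|x_{k'+1}-x_0\|>X/2$.

At an unsuccessful iteration $i\le k'$, no core point has a value below $f_i$. The core positively spans $\mathbb R^n$ and $\nabla^2f$ is bounded near $0$ uniformly in $\kappa$, so Taylor's formula gives the standard estimate $\|\nabla f(x_i)\|\le C\Delta_i$; see [12]. Since $\nabla f=2G'^{\mathrm T}G+2h\nabla h/\kappa^2$ and $J$ has full row rank,

$$\|F(x_i)\|\le C(\Delta_i+X/\kappa). \tag{14}$$

Let $j_*\ge0$ be the largest $j$ with $2^{-j}\Delta_0\ge X/\kappa$. For $0\le j\le j_*$, let $k_j$ be the first index $i\le k'$ with $\Delta_i\le2^{-j}\Delta_0$, or $k'+1$ if there is none. If $j\ge1$ and $k_j\le k'$, then iteration $k_j-1$ was unsuccessful, and (14) gives $f_{k_j}\le C4^{-j}\Delta_0^2$. By Lemma 5.2,

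$$\sum_{i=k_j}^{k'}\Delta_i^2\le C4^{-j}\Delta_0^2,\qquad 0\le j\le j_*. \tag{15}$$

For $j<j_*$ and $k_j\le i<k_{j+1}$, we have $\Delta_i>2^{-j-1}\Delta_0$. By (15), these step sizes add up to at most $C2^{-j}\Delta_0$. For $i\ge k_{j_*}$, use (15), the Cauchy–Schwarz inequality and $2^{-j_*}\Delta_0<2X/\kappa$. Altogether,

$$\frac X2\le C\sum_{i=0}^{k'}\Delta_i\le CrX+C\sqrt{k'+1}\,\frac X\kappa .$$

For small $r$, this forces $k'+1\ge c\kappa^2$. ■

In particular, replacing (4) by $\Lambda_k=f_{l(k)}$ in Algorithm 2 raises the cost of halving the error from $O(\kappa)$ to $\Omega(\kappa^2)$, for either sign $\sigma$.

Our last result identifies the parameters of (3) to which the barrier applies. The run in part (ii) is constructed with knowledge of $\Phi$. It shows what the acceptance test permits and is not proposed as a solver.

**Theorem 5.4:** *Suppose that* (H1) *and* (H2) *hold, and that Algorithm 1 uses* (3).

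(i) *If $\eta\beta\le1$, the conclusion of Theorem 5.3 holds for every pattern, memory and choice of step factors.*

(ii) *If $\eta\beta>1$, take $N=1$ and $\theta=1/2$. There are a pattern, a power of two $\lambda$ as the expanding factor, and a constant $C$, all independent of $\kappa$, with the following property. For all sufficiently small $r$ and every $r$-start with $\|G(x_0)\|\ge\|x_0\|/(r\kappa)$, some run reaches $\|x_k\|\le\epsilon\|x_0\|$ within $C\log(\kappa/\epsilon)$ iterations, for each $\epsilon\in(0,1)$.*

**Proof:** In case (i), the reference values are capped. For (ii), we let the iterates climb the wall of the valley in a zigzag and then descend towards the zero.

Choose $b>1$ with $1/\eta<b^2<\beta$. Since $\eta b^2>1$, there is $\alpha>1$ with

$$\alpha^2b^2<1+\eta b^2(b^2-1). \tag{16}$$

Let $\lambda\ge\alpha b$ be a power of two. Put $g_0:=\|G(x_0)\|$ and $\hat u:=G(x_0)/g_0$. Define $g_{2j}:=\alpha^jg_0$ and $g_{2j+1}:=g_{2j}/b$ up to the first even index $I$ with $g_I\ge\|x_0\|$. For $i\ge I$, put $g_{i+1}:=g_i/b$. Then $I=O(\log\kappa)$ and $g_i\le\alpha\|x_0\|$ for all $i$. Using the local inverse of $\Phi$, set

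$$z_i:=\Phi^{-1}(g_i\hat u,\,h(x_0))\quad(i\le I),\qquad z_i:=\Phi^{-1}(g_i\hat u,\,0)\quad(i>I).$$

Then $z_0=x_0$, $\|z_{i+1}-z_i\|=O(g_i)$ and $\|F(z_i)\|=g_i(1+O(r))$.

Fix a small $\delta\in(0,1)$. We construct accepted points $\bar x_i$, beginning with $\bar x_0=x_0$, such that $\|\bar x_i-z_i\|\le\sqrt n\,b\delta g_i$ and the step size on arrival exceeds $\delta g_i/2$. The first condition gives $\|F(\bar x_i)\|=g_i(1+O(\delta+r))$, with an implied constant independent of $\delta$.

At $\bar x_i$, return a core point as long as $\Delta>\delta g_i$. Take the core to be $\{\pm K'e_j\}$, where $K'\delta\min_j\|Je_j\|\ge4+8\beta$. For small $r$, every core point then has

$$\|G\|\ge\tfrac12K'\Delta\min_j\|Je_j\|-2g_i\ge4\beta g_i.$$

By (3), the reference value is at most $\max\{2,\beta^2\}f(\bar x_i)\le(4\beta g_i)^2$. So these iterations are unsuccessful and comply with (S.2).

Once $\delta g_i/2<\Delta\le\delta g_i$, let $d$ be an integer vector nearest to $(z_{i+1}-\bar x_i)/\Delta$, and put $\bar x_{i+1}:=\bar x_i+\Delta d$. Here $\|d\|=O(1/\delta)$, and we include all non-zero integer vectors up to this length in the pattern. Both conditions pass to $i+1$, because $g_i/b\le g_{i+1}\le\lambda g_i$.

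We check that this step is accepted. If $g_{i+1}=g_i/b$, it lowers $f$. Otherwise $g_{i-1}=bg_i$ and $g_{i+1}=\alpha bg_i$. Up to errors $O(\delta+r)$, we then have

$$\Theta=b^2<\beta,\qquad \frac{\Lambda}{f(\bar x_i)}=1+\eta b^2(b^2-1),\qquad \frac{f(\bar x_{i+1})}{f(\bar x_i)}=\alpha^2b^2.$$

So (16) gives acceptance for small $\delta$ and $r$. In both cases the value of $f$ changes, so $d\ne0$.

There are $O(\log\kappa)$ failures at $\bar x_0$ and $O(1)$ at each later point. For $i>I$, we have $\|\bar x_i\|=O(b^{I-i}\|x_0\|)$. The claim follows. ■

## 6. Concluding remarks

Near a regular zero in a generic valley, the largest recent value is a real boundary for pattern search with a fixed finite pattern and memory. From the starts of Definition 3.1, reference values at or below it cost at least order $\kappa^2$ iterations, whatever the polling. The small excess in the strategy of [2], combined with a one-sided pattern, brings this down to order $\kappa$.

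The results are local and asymptotic in $\kappa$. The one-sided pattern and the required memory may grow exponentially with $n$, and we make no claim about practical performance. The lower bound does not cover unbounded patterns, such as that of Hooke and Jeeves [10], or the averaged reference value of Zhang and Hager [18]. It remains open whether a simple polling rule gives the same acceleration when the Jacobian has several small singular values.
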